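# AN EXPONENTIAL DATA SAVING FROM STRONG FACTORS IN GAUSSIAN COPULA INPUT MODELS FOR FINITE-RESOLUTION SIMULATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much real-world data an input model needs in order to predict rare failures of a large system. The input has $d$ components, unknown marginals and a Gaussian copula. The simulation reads each component through finitely many levels, none of which is rare. When the dependence comes from a fixed number of strong factors with bounded loadings, we build a generator from $m\le d$ observations. For any fixed event of probability at least $\mu$, its expected relative error is at most $\mathrm{polylog}(d/\mu)/\sqrt m$, provided this quantity is small. The event is arbitrary and is not revealed to the generator. This yields a finite-sample confidence interval that accounts for marginal, dependence and simulation error. Without factor structure, and with $d$ a sufficiently large power of $1/\mu$, every such generator needs order $1/\mu$ observations, as many as replaying the data. We also show that when $d\gg m^2\log m$, drawing i.i.d. inputs from one fitted distribution, such as a posterior draw, can fail even in a one-factor model.

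## 1 INTRODUCTION

An analyst with $m$ observed input vectors can always feed them directly to the simulation. This trace-driven estimate is unbiased in any dimension. However, its relative error for a rare event of probability $\mu$ is of order $1/\sqrt{m\mu}$, so it says little about failures that have not yet occurred. An input model is meant to supply the scenarios missing from the data. This is hardest when the components are dependent and outnumber the observations, as in a large network whose parts share an operating environment, or a loan portfolio exposed to a common economy.

Xie, Li, and Sun (2015) proposed Gaussian copula factor models for such inputs, building on Hoff (2007) and Murray et al. (2013); see also Xie, Li, and Zhang (2017). They proved consistency in fixed dimension and left the marginal estimation error out of their credible interval. In their experiments, factors improved the estimated correlation matrix, but gave no clear improvement in estimated system performance. This leaves open the question that motivates the model: how much data does factor structure save in assessing the system?

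In fixed dimension, information bounds and efficient estimators for structured Gaussian copulas are known (Hoff, Niu, and Wellner 2014; Segers, van den Akker, and Werker 2014). In high dimension, order $\log d$ observations estimate every latent correlation (Fan et al. 2017), but small errors in $d$ components can add up to a large output error. Even for independent components, learning the distribution in total variation takes order $d$ observations, and convincingly enlarging the sample by one takes order $\sqrt d$ (Axelrod et al. 2022). Bias reduction for smooth functionals controls absolute error when the parameter dimension is below $m$ (Koltchinskii and Li 2023). Product-form estimators are unbiased in any dimension, but require independence (Kuntz, Crucinio, and Johansen 2021).

Rare-event simulation usually takes the input distribution as known, as in Glasserman and Li (2005). Huang, Lam, and Liu (2024) study data requirements for exceedances of i.i.d. sums. Other methods extrapolate to extreme regions under assumptions on the tails (de Valk 2015; Gupta and Deo 2026). We know of no earlier relative-error guarantee for arbitrary events with dependent components, unknown marginals and $d\ge m$.

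We consider simulations that read each component through finitely many levels, each with probability bounded below, and make three contributions. First, with a fixed number of strong factors and bounded loadings, we construct a generator with relative error $\mathrm{polylog}(d/\mu)/\sqrt m$ for $d\ge m$, whenever this quantity is small. We turn it into a confidence interval (CI). Second, without factor structure, every generator built without knowledge of the simulation needs order $1/\mu$ observations once $d$ is a sufficiently large power of $1/\mu$. The saving from strong factors is therefore exponential. Third, when $d\gg m^2\log m$, every method that draws i.i.d. inputs from one fitted distribution fails on some one-factor model and some simulation with two input vectors.

The construction uses several known tools: proxies for latent factors (Fan and Joe 2022), local polynomial regression (Stone 1980), and Taylor estimators built from independent batches (Blanchet, Chen, and Glynn 2015; Koltchinskii and Li 2023). Its analysis uses tensorized hypercontractivity (Ahlswede and Gács 1976). The new step makes the errors of the $d$ components independent and almost exactly centered, although neither the factors nor the marginals are known.

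Section 2 formulates the problem. Section 3 develops the generator and the CI, Section 4 proves the two lower bounds, and Section 5 concludes.

## 2 PROBLEM STATEMENT AND PROPOSED APPROACH

The data $\mathbf X_1,\dots,\mathbf X_m$ are i.i.d. from the distribution $F^c$ defined by

$$\mathbf M=\Lambda\eta+\mathbf e,\qquad X_j=F_j^{-1}\big[\Phi(M_j/\sigma_j)\big],\qquad \sigma_j^2=1+|\lambda_j|^2. \tag{1}$$

Here $\eta\sim\mathrm N_k(0,I)$ and $\mathbf e\sim\mathrm N_d(0,I)$ are independent, and $\lambda_j^\top$ is row $j$ of $\Lambda$. The loadings and the marginals $F_j$ are unknown. The marginals may be continuous or discrete. We write $\phi=\Phi'$ and use $|\cdot|$ for the Euclidean norm.

Component $j$ has known cut points $x_{j1}<\dots<x_{jq_j}$, with $q_j\ge1$, and the simulation reads its *level* $V_j=\#\{l:X_j>x_{jl}\}$. For example, $V_j$ may record whether a part survives a mission, or how many units are demanded. Given $\eta$, the levels are independent, and

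$$G_{jl}(\eta)\equiv\Pr(X_j\le x_{jl}\mid\eta)=\Phi(t_{jl}-\lambda_j^\top\eta),\qquad t_{jl}=\sigma_j\Phi^{-1}[F_j(x_{jl})]. \tag{2}$$

Let $P$ be the law of $\mathbf V=(V_1,\dots,V_d)$, and $P_\eta$ its conditional law. For $0<\delta\le1/2$, let $\mathscr F(k,B,\delta)$ be the class of models (1) satisfying the following conditions.

- **(A1)** The loadings are bounded: $|\lambda_j|\le B$ for all $j$.
- **(A2)** The factors are strong: $\Lambda^\top\Lambda\succeq\delta dI_k$.
- **(A3)** Every level of every component has probability at least $\delta$.

Condition (A2) is the usual strength condition for large factor models (Bai 2003). Some condition like (A3) is unavoidable, because a level of probability far below $1/m$ is typically never observed. Thus the rare events here are rare *combinations* of levels.

One replication uses $T$ independent level vectors and returns $Y\in[0,1]$ with conditional mean $h(\mathbf V^{(1)},\dots,\mathbf V^{(T)})$. The function $h$ is arbitrary. Writing $Ph$ for the integral of $h$ under $P$, the target is $\mu^c=P^{\otimes T}h$. A *generator* is a measurable, possibly randomized, rule that maps the data to a distribution $\widehat P$ on level vectors. It does not depend on $h$.

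Errors of order $m^{-1/2}$ in each component cannot be avoided. We show that they do not accumulate if they are independent and their biases are of order $(md)^{-1/2}$. To reach this bias, up to logarithms, we first estimate the conditional marginals at $k+1$ common factor values, called *anchors*. The anchors need not be known accurately, but they must be the same for all components. Since $\Phi^{-1}(G_{jl})$ is affine, the anchors determine the conditional marginals at every factor value, including values far outside the data.

## 3 A FACTOR-BASED FRAMEWORK

Section 3.1 shows how component errors propagate to the output. Section 3.2 constructs the generator and bounds its error. Section 3.3 adds simulation error and gives the CI.

### 3.1 Propagation of Component Errors

**Lemma 1** There are absolute constants $c_0,C_0>0$ with the following property. Let $p_1,\dots,p_d$ be positive probability vectors. Let $\hat p_1,\dots,\hat p_d$ be independent random probability vectors such that, entrywise,

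$$|\hat p_j/p_j-1|\le\gamma,\qquad |\mathrm E\hat p_j/p_j-1|\le\gamma/\sqrt d.$$

Put $p=\bigotimes_jp_j$ and $\hat p=\bigotimes_j\hat p_j$. If $L\ge1$ and $\gamma\sqrt L\le c_0$, then every $h$ with values in $[0,1]$ satisfies

$$\mathrm E|\hat ph-ph|\le C_0\big(\gamma\sqrt L\,ph+e^{-2L}\big).$$

*Proof:* Let $\bar p_j=\mathrm E\hat p_j$ and $\bar p=\bigotimes_j\bar p_j$, so that $|\hat p_j/\bar p_j-1|\le3\gamma$. Define $r\in[1,2]$ by $1-1/r=9\gamma^2$. For $f\ge0$ with $\bar p_jf=1$, the inequalities of Jensen and Pinsker give

$$2\log\|f\|_{L^r(\bar p_j)}\ge2(1-1/r)\,\bar p_j(f\log f)\ge9\gamma^2(\bar p_j|f-1|)^2.$$

Also,
$$\mathrm E(\hat p_jf)^2=1+\mathrm E[(\hat p_j-\bar p_j)(f-1)]^2\le1+9\gamma^2(\bar p_j|f-1|)^2.$$
Hence $\|\hat p_jf\|_{L^2}\le\|f\|_{L^r(\bar p_j)}$ for all $f\ge0$. Since $r\le2$, Minkowski's integral inequality lets us apply this bound one coordinate at a time. Thus

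$$\mathrm E(\hat ph)^2\le\|h\|_{L^r(\bar p)}^2\le(\bar ph)^{2-18\gamma^2}.$$

By independence, $\mathrm E\hat ph=\bar ph$. If $\bar ph\ge e^{-2L}$, the variance of $\hat ph$ is at most $(\bar ph)^2(e^{36\gamma^2L}-1)$. Otherwise $\mathrm E|\hat ph-\bar ph|\le2e^{-2L}$. This proves the bound with $\bar p$ in place of $p$.

Under either $p$ or $\bar p$, the function $\log(\bar p/p)$ is a sum of $d$ independent terms. Each is bounded by $2\gamma/\sqrt d$ and has mean $O(\gamma^2/d)$. By Hoeffding's inequality, $\log(\bar p/p)=O(\gamma\sqrt L)$ outside a set of mass at most $e^{-2L}$ under both laws. Therefore $|\bar ph-ph|\le O(\gamma\sqrt L)\,ph+e^{-2L}$. □

### 3.2 Quantification for Input Uncertainty

The generator uses $(k,B,\delta)$ and a precision parameter $L$. Put $D=\lceil L\rceil$ and $\rho=\delta^{A_0}$, where $A_0=A_0(k,B)$ is fixed in Step 2 of the proof below. Let $v_0=0$, and let $v_1,\dots,v_k$ be the coordinate vectors of $\mathbb R^k$.

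**(1) Fit a pilot model.** Use the first $\lceil m/2\rceil$ observations. Let $\Phi(\hat s_{jl})$ be the frequency of $\{X_j\le x_{jl}\}$. For $j\ne j'$, choose $\widehat\Gamma_{jj'}$ so that the bivariate normal probability $\Phi_2(\hat s_{j1},\hat s_{j'1};\widehat\Gamma_{jj'})$ equals the frequency of $\{X_j\le x_{j1},X_{j'}\le x_{j'1}\}$. Set $\widehat\Gamma_{jj}=0$.

Let the diagonal matrix $\Xi$ contain the $k$ largest eigenvalues of $\widehat\Gamma$, with orthonormal eigenvectors $U$. If $u_j^\top$ is row $j$ of $U\Xi^{1/2}$, set

$$(\hat\lambda_j,\hat t_{jl})=\frac{(u_j,\hat s_{jl})}{\sqrt{1-|u_j|^2}},\qquad \tau_a=\frac1d\sum_j\hat\lambda_j\Phi(\hat\lambda_j^\top v_a-\hat t_{j1}),\quad a=0,\dots,k.$$

**(2) Score the remaining observations.** Divide them into $D$ batches of size $n_0=\lfloor m/(2D)\rfloor$. Draw independent fair bits $\omega_{ij}$, and give observation $i$ the score

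$$S_i=\frac2d\sum_j\omega_{ij}\hat\lambda_j1\{X_{ij}>x_{j1}\}.$$

**(3) Estimate the marginals at the anchors.** Fix $a$ and let $Q=\tau_a+[-\rho,\rho]^k$. Let $\pi$ be the vector of product Legendre polynomials of degree at most $D$ in each variable, orthonormal for the uniform law on $Q$. Set $\pi=0$ outside $Q$. For component $j$, with sums over batch $b$, put

$$\Sigma=\frac1{n_0}\sum_i(1-\omega_{ij})\pi(S_i)\pi(S_i)^\top,\qquad w_i=\frac{1-\omega_{ij}}{n_0}\,\pi(\tau_a)^\top\Sigma^{-1}\pi(S_i),$$

$$\hat y^{(b)}_{jla}=\sum_iw_i1\{X_{ij}\le x_{jl}\},\qquad \bar y_{jla}=\Phi(\hat t_{jl}-\hat\lambda_j^\top v_a).$$

Write $\hat y_j^{(b)}$ and $\bar y_j$ for the arrays indexed by $(l,a)$.

**(4) Generate.** Draw $\zeta\sim\mathrm N_k(0,I)$ and put $\zeta_0=1-\sum_{a=1}^k\zeta_a$. Define

$$s_l(y)=\sum_{a=0}^k\zeta_a\Phi^{-1}(y_{la}),\qquad H_l(y)=\Phi(s_{l+1}(y))-\Phi(s_l(y)),$$

with $s_0=-\infty$ and $s_{q_j+1}=\infty$. Draw the levels independently, with probabilities

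$$\hat p_j(l\mid\zeta)=\sum_{r=0}^D\frac1{r!}\nabla^rH_l(\bar y_j)\big[\hat y_j^{(1)}-\bar y_j,\dots,\hat y_j^{(r)}-\bar y_j\big],\qquad l=0,\dots,q_j. \tag{3}$$

These numbers sum to one, because $\sum_lH_l\equiv1$. If any of them is undefined or negative, use the uniform distribution for that component. Let $\widehat P$ be the law of the generated vector, given steps (1)–(3).

**Theorem 1** For every $k\ge1$ and $B>0$ there is $A=A(k,B)$ such that the following holds. Suppose that $d\ge m$, $L\ge\max(1,\log d)$ and

$$\varepsilon\equiv\delta^{-A}L^{2k+4}/\sqrt m\le1.$$

Then, for every $F^c\in\mathscr F(k,B,\delta)$ and every function $h$ from level vectors to $[0,1]$,

$$\mathrm E|\widehat Ph-Ph|\le\varepsilon\,Ph+e^{-L}. \tag{4}$$

In particular, if $L\ge\log(d/\mu)$, the expected relative error is at most $2\varepsilon$ whenever $Ph\ge\mu$.

*Proof:* The symbols $c,C$ denote positive numbers, varying from line to line, that lie between $\delta^{A'}$ and $\delta^{-A'}$ for some $A'=A'(k,B)$. The notation $O(\cdot)$ hides such a number. By (A3), $|\Phi^{-1}[F_j(x_{jl})]|\le\sqrt{2\log(1/\delta)}$. Normal densities within a bounded distance of the thresholds are therefore at least $c$.

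We choose $A$ last. Thus each quantity $CL^{2k+4}/\sqrt m$ below is as small as we wish, and $e^L\ge d\ge m\ge CL^{4k+8}$. We apply Hoeffding's inequality at most $e^{4L}$ times, each time with failure probability $e^{-10L}$. The failures contribute at most $e^{-6L}$ to (4). Put $\varepsilon_0=\sqrt{L/m}$.

*Step 1: the pilot.* Let $\bar\Lambda$ have rows $\lambda_j^\top/\sigma_j$, and let $\Gamma=\bar\Lambda\bar\Lambda^\top$. Its off-diagonal entries are the latent correlations, and are at most $B^2/(1+B^2)$ in absolute value.

All pilot frequencies have error $O(\varepsilon_0)$, and hence so do the $\hat s_{jl}$. The derivative of $\Phi_2$ in its correlation is the bivariate normal density, which is at least $c$ near the true values. So $\widehat\Gamma-\Gamma$ has off-diagonal entries $O(\varepsilon_0)$. Its diagonal entries are at most $1\le\varepsilon_0\sqrt d$ in absolute value. Its rows therefore have norm $O(\varepsilon_0\sqrt d)$, and its operator norm is $O(\varepsilon_0d)$.

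By (A2) and Weyl's inequality, $\Xi\succeq cdI$. For $W=\bar\Lambda^\top U\Xi^{-1/2}$ we have

$$W^\top W=I+\Xi^{-1/2}U^\top(\Gamma-\widehat\Gamma)U\Xi^{-1/2}=I+O(\varepsilon_0),$$
$$U\Xi^{1/2}=\bar\Lambda W+(\widehat\Gamma-\Gamma)U\Xi^{-1/2}.$$

Thus $W$ is within $O(\varepsilon_0)$ of an orthogonal matrix, and the last term has rows of norm $O(\varepsilon_0)$. We now condition on the pilot. An orthogonal change of factor coordinates does not affect the law of the remaining data, so we may assume

$$|\hat\lambda_j-\lambda_j|+|\hat t_{jl}-t_{jl}|\le C\varepsilon_0\quad\text{for all }j,l. \tag{5}$$

*Step 2: the anchors.* Let

$$g(\eta)=\mathrm E[S\mid\eta]=\frac1d\sum_j\hat\lambda_j\Phi(\lambda_j^\top\eta-t_{j1}),$$

and define $g_*$ in the same way with $\lambda_j$ in place of $\hat\lambda_j$. By (5), $g-g_*$ and $g'-g_*'$ are $O(\varepsilon_0)$ on $\mathbb R^k$, and $g(v_a)-\tau_a=O(\varepsilon_0)$. The matrix
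$$g_*'(\eta)=\frac1d\sum_j\lambda_j\lambda_j^\top\phi(\lambda_j^\top\eta-t_{j1})$$
is positive semidefinite everywhere, and is at least $cI$ for $|\eta|\le2$. Integrating along a segment gives

$$|g_*(\eta)-g_*(v_a)|\ge c\min(|\eta-v_a|,1). \tag{6}$$

The function $g$ is entire. Its first two derivatives are at most $C$ on the complex unit ball about $v_a$, and $\|g'(v_a)^{-1}\|\le C$. Hence $\|I-g'(v_a)^{-1}g'\|\le1/2$ on a complex ball of radius $c$ about $v_a$. By the contraction principle, $g$ is injective on that ball and has a holomorphic inverse $\psi_a$ on a ball of radius $c$ about $g(v_a)$. The inverse is real at real points and has derivative at most $C$.

Choose $\rho$ small enough that the domain of $\psi_a$ contains the complex polydisc of radius $4\rho$ about $\tau_a$. By (6), we can also ensure that every real $\eta$ with

$$g(\eta)\in Q^+\equiv\tau_a+[-2\rho,2\rho]^k$$

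lies in the ball of injectivity, and so equals $\psi_a(g(\eta))$. By a change of variables, $g(\eta)$ has density between $c$ and $C$ on $Q^+$.

The anchors are $\eta^{(a)}=\psi_a(\tau_a)$. With $y_{jla}=G_{jl}(\eta^{(a)})$, we have

$$|\eta^{(a)}-v_a|\le C\varepsilon_0,\qquad|\bar y_j-y_j|_\infty\le C\varepsilon_0. \tag{7}$$

*Step 3: bias at the anchors.* Fix $j,l,a,b$. The Legendre polynomials on $[-1,1]$ satisfy $|\mathsf P_\nu|\le1$, $|\mathsf P_\nu'|\le\nu^2$ and $(2\nu+1)\mathsf P_\nu(0)^2\le2$. Consequently

$$\Big(\sum_\nu\sup\pi_\nu^2\Big)^{1/2}\le CL^k,\qquad \mathrm{Lip}_Q(\pi)\le CL^{k+2},\qquad|\pi(\tau_a)|\le CL^{k/2}. \tag{8}$$

For a generic observation, write $g=g(\eta)$ and $\Delta=S-g$. Let $\mathrm E_0$ denote expectation given $\omega_j=0$. Given $\eta$ and $\omega_j=0$, the vector $\Delta$ is a sum of independent terms of size $O(1/d)$, and its mean is $O(1/d)$. Thus $|\Delta|\le r_0\equiv C\sqrt{L/d}<\rho$, except with probability $e^{-10L}$. The probability that $g$ lies within $r_0$ of the boundary of $Q$ is $O(r_0)$. By (8),

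$$\mathrm E_0|\pi(S)-\pi(g)|\le CL^{k+2}r_0. \tag{9}$$

The density bound gives $\mathrm E\,\pi(g)\pi(g)^\top\succeq cI$. By (8), (9) and entrywise use of Hoeffding's inequality,

$$\big\|\Sigma-\tfrac12\mathrm E\,\pi(g)\pi(g)^\top\big\|\le CL^{2k+2}r_0+CL^{2k}\sqrt{L/n_0}.$$

This is small, so $\Sigma\succeq cI$ and

$$\sum_iw_i^2=n_0^{-1}\pi(\tau_a)^\top\Sigma^{-1}\pi(\tau_a)\le CL^{k+1}/m. \tag{10}$$

The function $f=G_{jl}\circ\psi_a$ is holomorphic and bounded by $C$ on the polydisc of radius $4\rho$. By Cauchy's estimates, its first two derivatives are at most $C$ on $Q^+$. Its Taylor polynomial $\Pi$, of degree $D$ in each variable, satisfies $|f-\Pi|\le C4^{-D}\le C/d$ on $Q$. Set $\nabla f=0$ outside $Q^+$, and define

$$\xi=(1-\omega_j)\,\pi(S)\,\{G_{jl}(\eta)-\Pi(S)\}\,1\{|\Delta|\le r_0\}.$$

If $S\in Q$ and $|\Delta|\le r_0$, then $g\in Q^+$, and

$$G_{jl}(\eta)-\Pi(S)=f(g)-\Pi(S)=-\nabla f(g)^\top\Delta+O(r_0^2).$$

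Using (9) to replace $\pi(S)$ by $\pi(g)$, and then conditioning on $\eta$, gives

$$\mathrm E\xi=-\tfrac12\mathrm E_0\big[\pi(g)\nabla f(g)^\top\Delta\,1\{|\Delta|\le r_0\}\big]+O(L^{k+2}r_0^2)=O(L^{k+3}/d).$$

Also $|\xi_\nu|\le Cr_0\sup|\pi_\nu|$. The batch average $\bar\xi$ is therefore within $CL^kr_0\sqrt{L/n_0}$ of $\mathrm E\xi$. Since $d\ge m$, we obtain $|\bar\xi|\le CL^{k+3}/\sqrt{md}$.

The weights reproduce polynomials, so $\sum_iw_i\Pi(S_i)=\Pi(\tau_a)$. Outside the failure events, $|\Delta_i|\le r_0$ whenever $\omega_{ij}=0$. Then $\sum_iw_iG_{jl}(\eta_i)=\Pi(\tau_a)+\pi(\tau_a)^\top\Sigma^{-1}\bar\xi$, and

$$\Big|\sum_iw_iG_{jl}(\eta_i)-y_{jla}\Big|\le CL^{3k/2+3}/\sqrt{md}. \tag{11}$$

Now condition on all $\eta_i$, all $\omega_{ij}$, and the entries $X_{ij}$ with $\omega_{ij}=1$. These determine the weights and all the events used so far. The remaining entries are independent with laws (2). Hence the arrays $\hat y_j^{(b)}$ are independent over $(j,b)$, and (11) bounds their biases.

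By (10) and Hoeffding's inequality, each array is within $CL^{k/2+1}/\sqrt m$ of its mean, except with probability $e^{-6L}$. Condition on these events too. Each involves only one array, so independence is preserved. Since $\sum_i|w_i|\le CL^{k/2}$, the means change by less than $1/d$. Under this conditional law,

$$|\hat y_j^{(b)}-y_j|_\infty\le\gamma_0\equiv\frac{CL^{k/2+1}}{\sqrt m},\qquad|\mathrm E\hat y_j^{(b)}-y_j|_\infty\le\beta\equiv\frac{CL^{3k/2+3}}{\sqrt{md}}. \tag{12}$$

*Step 4: extrapolation.* Fix $\zeta$ with $|\zeta|\le R\equiv4\sqrt{kL}$, and put $\eta(\zeta)=\sum_{a=0}^k\zeta_a\eta^{(a)}$. By (2), $s_l(y_j)=t_{jl}-\lambda_j^\top\eta(\zeta)$. So we have the exact identity

$$H_l(y_j)=p_j(l)\equiv P_{\eta(\zeta)}(V_j=l).$$

This probability may be very small, and we need bounds relative to it.

The finite endpoints $s=s_l(y_j)$ satisfy $|s|\le C\sqrt L$. By (A3), they are at least $\delta$ apart. Each of the two levels adjacent to $s$ therefore has conditional probability at least $c\phi(s)/\sqrt L$. For complex $w$ with $|w|\le c/\sqrt L$, we also have $|\Phi(s+w)-\Phi(s)|\le5|w|\phi(s)$.

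Since $y_{jla}\in[c,1-c]$, the function $\Phi^{-1}$ extends holomorphically to a disc of radius $c$ about $y_{jla}$, with derivative at most $C$. Hence $|s_l(z)-s_l(y_j)|\le C\sqrt L\,|z-y_j|_\infty$ for nearby complex arrays $z$. Together these bounds give

$$|H_l(z)|\le2p_j(l)\qquad\text{for }|z-y_j|_\infty\le c/L.$$

By (7), this polydisc contains one of half the radius about $\bar y_j$. Apply Cauchy's formula in $r$ directions, each with radius $c/(2Lr)$, and use $r^r\le e^rr!$. This yields

$$\frac1{r!}\big|\nabla^rH_l(\bar y_j)[z_1,\dots,z_r]\big|\le2p_j(l)(CL)^r\prod_{b=1}^r|z_b|_\infty. \tag{13}$$

The directions in (3), their means, and $y_j-\bar y_j$ all have norm at most $2\gamma_0$. We may assume $2CL\gamma_0\le1/4$. If every $\hat y_j^{(b)}$ in (3) is replaced by $y_j$, we obtain the Taylor polynomial of $H_l(y_j)$. Its relative error is $O(4^{-D})=O(1/d)$.

Making the replacements one argument at a time, (12) and (13) bound the total change by
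$$2p_j(l)\sum_{r\ge1}r(CL)^r(2\gamma_0)^{r-1}\cdot\gamma_0.$$
By multilinearity and independence of the batches, the expectation of (3) is obtained by replacing each $\hat y_j^{(b)}$ by its mean. The same bound then applies with its last factor $\gamma_0$ replaced by $\beta$. Therefore

$$|\hat p_j(l\mid\zeta)/p_j(l)-1|\le CL\gamma_0,\qquad|\mathrm E\hat p_j(l\mid\zeta)/p_j(l)-1|\le CL\beta.$$

In particular, (3) is a probability vector.

*Step 5: the output.* Apply Lemma 1 with $\gamma=CL^{3k/2+4}/\sqrt m$. Since $k\ge1$, we have $\gamma\sqrt L\le CL^{2k+4}/\sqrt m$. Integrating over $\zeta$, and using $\Pr(|\zeta|>R)\le e^{-2L}$, gives

$$\mathrm E|\widehat Ph-\mu'|\le\frac{CL^{2k+4}}{\sqrt m}\,\mu'+Ce^{-2L},\qquad\mu'\equiv\mathrm E_\zeta P_{\eta(\zeta)}h.$$

By (7), $\eta(\zeta)$ is Gaussian with mean $O(\varepsilon_0)$ and covariance $I+O(\varepsilon_0)$. Its log density ratio to $\mathrm N_k(0,I)$ is $O(\varepsilon_0L)$ on $\{|\eta|\le2R\}$. Both laws put mass at most $e^{-2L}$ outside this ball. Thus $|\mu'-Ph|\le C\varepsilon_0L\,Ph+e^{-2L}$. Removing the conditioning and choosing $A$ large proves (4). □

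### 3.3 Procedure to Construct a CI

When a replication needs $T$ input vectors, we use a separate generator for each. Section 4.2 shows that one generator cannot serve for all of them. Fix $\alpha\in(0,1)$ and $0<\varepsilon\le\alpha/8$.

1. Form $T$ disjoint groups of $m'=\min(\lfloor m/T\rfloor,d)$ observations, and build $\widehat P_1,\dots,\widehat P_T$ independently.
2. Run $n$ replications with inputs from $\widehat P_1\otimes\dots\otimes\widehat P_T$. Let $\bar Y$ be the average output.
3. With $u=4\varepsilon/\alpha$ and $w=\{5Te^{-L}+1/(\varepsilon n)\}/\alpha$, report

$$\mathrm{CI}=\left[\frac{\bar Y-w}{1+u},\ \frac{\bar Y+w}{1-u}\right].$$

**Theorem 2** Suppose that $F^c\in\mathscr F(k,B,\delta)$, $L\ge\max(1,\log d)$ and $m'\ge T^2\delta^{-2A}L^{4k+8}/\varepsilon^2$. For every simulation as in Section 2, with probability at least $1-\alpha$, the CI contains $\mu^c$ and has length at most $6(u\mu^c+w)$.

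*Proof:* Let $\mu_t=(\widehat P_1\otimes\dots\otimes\widehat P_t\otimes P^{\otimes(T-t)})h$. Condition on the first $t-1$ generators, and integrate out every argument of $h$ except the $t$th. Theorem 1 gives

$$\mathrm E|\mu_t-\mu_{t-1}|\le(\varepsilon/T)\,\mathrm E\mu_{t-1}+e^{-L}.$$

Put $\mu_+=\mu^c+Te^{-L}$. Iteration gives $\mathrm E\mu_t\le e^\varepsilon\mu_+\le3\mu_+$, and hence $\mathrm E|\mu_T-\mu^c|\le3\varepsilon\mu_++Te^{-L}$. Since $Y\in[0,1]$,

$$\mathrm E|\bar Y-\mu_T|\le\sqrt{3\mu_+/n}\le\varepsilon\mu_++1/(\varepsilon n).$$

Thus $\mathrm E|\bar Y-\mu^c|\le\alpha(u\mu^c+w)$. By Markov's inequality, $|\bar Y-\mu^c|\le u\mu^c+w$ with probability at least $1-\alpha$. On that event the CI contains $\mu^c$, and its length is at most $4(u\mu^c+w)/(1-u^2)$. Finally, $u\le1/2$. □

For a narrow interval, the factor $1/\mu^c$ enters only through the number of replications. The requirement on real-world data is polylogarithmic in $1/\mu^c$.

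## 4 COMPARISON STUDY

We compare our approach with Gaussian copulas without factor structure, and with simulation from one fitted distribution. In both comparisons each component has a single cut point at $0$. The marginals are continuous, and the competing generator may use the full real-valued data. All constants in this section are absolute.

### 4.1 Gaussian Copula without Factor Structure

**Theorem 3** Let $N$ be a sufficiently large integer, $m\le N/4$ and $d\ge N^{384}$. For every generator $\widehat P$ there are a Gaussian copula input and an event $\mathcal A$ of level vectors such that

$$P(\mathcal A)\ge\frac1{2N},\qquad\Pr\big(\widehat P(\mathcal A)\le e^{-N}\big)\ge1-\frac{3m}N.$$

The input has continuous marginals, satisfies (A3) with $\delta=1/4$, and has correlation matrix $\succeq I/2$.

Take $d=N^{384}$. For fixed $(k,B,\delta)$, Theorem 1 estimates events of this probability to any fixed relative accuracy from $O((\log N)^{4k+8})$ observations. Without factor structure, order $N$ observations are necessary, and trace-driven simulation attains that order.

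The proof shows that a plausible generated vector must copy the factors of an observed vector. It uses the extremality of half-spaces for Gaussian first moments, as in Matulef et al. (2010), and a Ramsey reduction to ranks, as in Moran, Snir, and Manber (1985).

*Proof:* Put $\theta=N^{-24}$, $K=\theta^{-4}$, $\lambda=\theta^2$ and $a=1/2$, so that $d\ge\theta^{-16}$. Call an event *typical* if it has probability $1-o(1/N)$.

Draw labels $\ell_1,\dots,\ell_d$ independently and uniformly from $\{1,\dots,K\}$. Let $M_j=\lambda\eta_{\ell_j}+e_j$, with $\eta\sim\mathrm N_K(0,I)$. The marginals, chosen in Step 4, will give $V_j=1\{M_j>a\}$. The claims about level probabilities and the correlation matrix then hold. For $x\in\{0,1\}^d$ with average $\bar x$, define

$$t_\ell(x)=\frac1{\lambda\phi(a)}\Big(\frac Kd\sum_{j:\ell_j=\ell}x_j-\bar x\Big).$$

With $z=\Phi^{-1}(1-1/N)$, let

$$\mathcal A=\Big\{x:\ |\bar x-\Phi(-a)|\le\theta,\quad\frac1K\sum_\ell t_\ell(x)^2\ge1-\theta,\quad t_1(x)\ge z\Big\}.$$

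*Step 1: the true probability.* Consider a fresh input with factor vector $\eta$. Except with probability $O(\theta^2)$,
$$\max_\ell|\eta_\ell|\le N,\qquad \Big|\frac1K\sum_\ell\eta_\ell\Big|\le N\theta^2,\qquad \frac1K\sum_\ell\eta_\ell^2\ge1-\frac\theta2.$$
Given $\eta$, the pairs $(\ell_j,V_j)$ are i.i.d. Hoeffding's inequality at deviation $N/\sqrt d$ and a Taylor expansion of $\Phi$ give

$$\bar V=\Phi(-a)+O(N\theta^2),\qquad t_\ell(\mathbf V)=\eta_\ell+O(N^2\theta^2).$$

So, outside an event of probability $O(\theta^2)$, the inequality $\eta_1\ge z+\theta$ implies $\mathbf V\in\mathcal A$. By Markov's inequality, typical labels satisfy $P(\mathcal A)\ge\Phi(-z-\theta)-\theta\ge1/(2N)$.

*Step 2: information in the ranks.* Let $R_j$ be the ordering of $(M_{1j},\dots,M_{mj},a)$. Let $\xi_\ell\in\mathbb R^m$ contain the values of factor $\ell$ in the data. Typically,

$$\max_\ell|\xi_\ell|\le N,\qquad\Big|\frac1K\sum_\ell\xi_\ell\Big|\le N\theta^2,\qquad\frac1K\sum_\ell\xi_\ell\xi_\ell^\top\preceq(1+\theta)I. \tag{14}$$

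The last bound follows from Chebyshev's inequality in Frobenius norm.

Let $Z\sim\mathrm N_m(0,I)$, let $R$ be the ordering of $(Z,a)$, and put $s(r)=\mathrm E[Z\mid R=r]$. Every ordering has probability at least $4^{-m}/m!$. Hence $\mathrm E[e^{|Z|^2/4}\mid R=r]\le2^{N^2}$, and Jensen's inequality gives $\mathrm E[e^{|Z|^2/(4N^2)}\mid R=r]\le2$. Uniformly in $r$, it follows that $|s(r)|=O(N)$ and, under (14),

$$\frac{\Pr(R_j=r\mid\xi,\ell_j=\ell)}{\Pr(R=r)}=\mathrm E\big[e^{\lambda\xi_\ell^\top Z-\lambda^2|\xi_\ell|^2/2}\mid R=r\big]=1+\lambda\xi_\ell^\top s(r)+O(\lambda^2N^4).$$

Given $\xi$ and all the $R_j$, the labels are independent. By Bayes' rule and (14), label $j$ equals $\ell$ with probability $K^{-1}\{1+\lambda\xi_\ell^\top s(R_j)+O(\lambda^2N^4)\}$. For each fixed $x$, Hoeffding's inequality now gives

$$t_\ell(x)=\xi_\ell^\top u+O(\theta)\ \text{ for all }\ell,\qquad u\equiv\frac1{d\phi(a)}\sum_jx_js(R_j), \tag{15}$$

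except with conditional probability $2Ke^{-2N^2}$.

Given $\xi$, the $R_j$ are i.i.d., with density $1+O(\lambda N^2)$ relative to the law of $R$. A $\theta/N$-net of the unit sphere has log-cardinality $O(N\log N)$. Hoeffding's inequality on this net shows that, typically,

$$\frac1d\sum_j(v^\top s(R_j)-a)_+\le\mathrm E(v^\top s(R)-a)_++O(\theta)\quad\text{for all }|v|=1. \tag{16}$$

*Step 3: plausible vectors copy an observation.* Assume (14) and (16), and let $x\in\mathcal A$ satisfy (15). The second condition in $\mathcal A$ and (14) imply $|u|\ge1-O(\theta)$. For $v=u/|u|$,

$$\phi(a)|u|-a\bar x=\frac1d\sum_jx_j(v^\top s(R_j)-a)\le\mathrm E(v^\top s(R)-a)_++O(\theta).$$

By Jensen's inequality,
$$\mathrm E(v^\top s(R)-a)_+\le\mathrm E(v^\top Z-a)_+=\phi(a)-a\Phi(-a).$$
So $|u|=1+O(\theta)$, and the gap in Jensen's inequality is $O(\theta)$.

Put $\chi=1\{v^\top Z>a\}$ and $\chi'=1\{v^\top s(R)>a\}$. The gap equals $\mathrm E[|v^\top Z-a|\,|\chi-\chi'|]$. Splitting at $|v^\top Z-a|=\sqrt\theta$ gives $\mathrm E|\chi-\chi'|=O(\sqrt\theta)$.

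Let $\mathsf H_2(y)=y^2-1$ and $\mathsf H_3(y)=y^3-3y$. The numbers $\kappa_\nu=\mathrm E[\mathsf H_\nu(Z_1)1\{Z_1>a\}]$ are $\kappa_2=a\phi(a)$ and $\kappa_3=(a^2-1)\phi(a)$. Both are nonzero. Put $W_\nu=\sum_i\mathsf H_\nu(Z_i)/\kappa_\nu$.

Given $R$, the $n_+$ coordinates above $a$ form an ordered i.i.d. truncated normal sample, and so do those below $a$. Therefore

$$\mathrm E[W_\nu\mid R]=\frac{n_+}{\Phi(-a)}-\frac{m-n_+}{\Phi(a)}\qquad\text{for both }\nu=2,3.$$

As $\chi'$ is a function of $R$, we get $\mathrm E[\chi'(W_2-W_3)]=0$. On the other hand, $\mathrm E[\mathsf H_\nu(Z_i)\mid v^\top Z]=v_i^\nu\mathsf H_\nu(v^\top Z)$ gives $\mathrm E[\chi W_\nu]=\sum_iv_i^\nu$. By the Cauchy–Schwarz inequality,

$$1-\max_iv_i\le1-\sum_iv_i^3=\mathrm E[(\chi-\chi')(W_2-W_3)]=O(\theta^{1/4}\sqrt m)=O(N^{-11/2}).$$

So $u$ is within $O(N^{-11/4})$ of a coordinate vector. By (15), $z\le t_1(x)\le\max_i\xi_{1i}+N^{-3/2}$. But the event $\max_i\xi_{1i}\ge z-N^{-3/2}$ has probability at most $2m/N$.

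Let $\mathcal E$ be the event that (14) and (16) hold, that $\max_i\xi_{1i}<z-N^{-3/2}$, and that $P(\mathcal A)\ge1/(2N)$. Its probability is at least $1-2m/N-o(1/N)$. On $\mathcal E$, every $x\in\mathcal A$ violates (15). Hence every generator $P'$ that depends only on $(R_1,\dots,R_d)$ satisfies

$$\mathrm E[P'(\mathcal A)1_{\mathcal E}]\le2Ke^{-2N^2}. \tag{17}$$

*Step 4: the marginals.* For an $m\times d$ integer array $\mathbf w$, let $\bar P(\mathbf w)$ be the average of $\widehat P$ over its randomization and over data uniform on $\mathbf w+(0,1)^{m\times d}$. Fix $\omega=e^{-2N^2}$ and an integer $J$.

We use the product Ramsey theorem (Graham, Rothschild, and Spencer 1990). Take $2d$ sufficiently large finite sets, and color each $2d$-tuple of $m$-subsets, one from each set, with one of a given finite number of colors. The theorem provides subsets of size $J+m$, one from each set, within which all tuples have the same color.

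For each data column, take one set of negative integers and one set of nonnegative integers. A tuple of $m$-subsets and a list of orderings $(r_1,\dots,r_d)$ determine an array $\mathbf w$. Column $j$ is filled in the order $r_j$ with the smallest elements of its two subsets, using negative integers for the entries below $a$. Color the tuple by the map $(r_1,\dots,r_d)\mapsto\bar P(\mathbf w)$, rounded to a finite $\omega$-net in total variation.

Apply the theorem, and remove the $m$ largest elements of each resulting subset. Any array drawn from the remaining integers, with no ties within a column, arises from a tuple completed by removed elements. For every such array, $\bar P(\mathbf w)$ is within $\omega$ of a distribution $P'$ that depends only on the orderings.

Now divide each of $(-\infty,a]$ and $(a,\infty)$ into $J$ intervals of equal probability under the law of $M_j$. Assign the remaining integers of column $j$ to these intervals in increasing order. Let $X_j$ be the integer assigned to the interval containing $M_j$, plus the relative quantile position of $M_j$ in that interval. This transformation is increasing, gives a continuous marginal, and satisfies $1\{X_j>0\}=1\{M_j>a\}$ almost surely.

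As $J\to\infty$, ties between integer parts within a column have vanishing probability. Given the labels and $\xi$, the fractional parts also approach, in total variation, i.i.d. uniforms independent of the integer parts. This holds because cell averages of an integrable density converge in $L^1$. Neither limit depends on the integers chosen. For large $J$, (17) therefore gives

$$\mathrm E[\widehat P(\mathcal A)1_{\mathcal E}]\le2Ke^{-2N^2}+2\omega.$$

By Markov's inequality, $\mathcal E$ and $\{\widehat P(\mathcal A)\le e^{-N}\}$ hold together with probability at least $1-3m/N$. Some fixed choice of labels attains this probability. □

### 4.2 Simulation from a Single Fitted Distribution

**Theorem 4** There is $c_1>0$ such that the following holds for all $m$ and all even $d$. For every generator $\widehat P$ there are $F^c\in\mathscr F(1,1,1/4)$, with continuous marginals, and an event $\mathcal A$ involving two level vectors, such that

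$$P^{\otimes2}(\mathcal A)\le2e^{-c_1d/m^2},\qquad\Pr\Big(\widehat P^{\otimes2}(\mathcal A)\ge\frac1{100m}\Big)\ge1-5e^{-c_1d/m}.$$

*Proof:* Put $d'=d/2$ and $\theta=1/(16\sqrt m)$, and draw $s$ uniformly from $\{-1,1\}^{d'}$. Give the last $d'$ components loading $1$ and standard normal marginals. Give component $j\le d'$ loading $0$ and density $(1+\theta s_j\,\mathrm{sign}\,y)/2$ on $[-1,1]$. Code the first $d'$ levels of the two vectors as $x,x'\in\{-1,1\}^{d'}$, and set

$$\mathcal A=\{s^\top x<3\theta d'/4\}\cup\{x^\top x'>2\theta^2d'\}.$$

Hoeffding's inequality gives $P^{\otimes2}(\mathcal A)\le e^{-\theta^2d'/32}+e^{-\theta^4d'/2}$.

Given the data, the $s_j$ are independent with means $b_j$. Unconditionally, the $b_j$ are i.i.d. If $f_\pm$ are the two possible densities of a data column, then

$$\mathrm Eb_j^2=\frac12\int\frac{(f_+-f_-)^2}{f_++f_-}\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2=2\{1-(1-\theta^2)^{m/2}\}\le\frac1{128}.$$

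So $|b|^2\le d'/64$, except with probability $e^{-2d'/128^2}$.

Let $\mathcal W=\{x:b^\top x\ge\theta d'/2\}$. For $x\notin\mathcal W$, the posterior probability of $s^\top x\ge3\theta d'/4$ is at most $e^{-\theta^2d'/32}$. By Markov's inequality,
$$\widehat P(x\notin\mathcal W,\ s^\top x\ge3\theta d'/4)\le1/4,$$
except with probability $4e^{-\theta^2d'/32}$.

Suppose neither exception occurs. If $\widehat P(\mathcal W)\le1/2$, then $\widehat P^{\otimes2}(\mathcal A)\ge1/4$. Otherwise, the conditional mean of $x$ on $\mathcal W$ has norm at least $\theta d'/(2|b|)\ge4\theta\sqrt{d'}$. Thus $x^\top x'$ has conditional mean at least $16\theta^2d'$ on $\mathcal W\times\mathcal W$. Since $x^\top x'\le d'$, it exceeds $2\theta^2d'$ with conditional probability at least $14\theta^2$. Hence $\widehat P^{\otimes2}(\mathcal A)\ge3.5\theta^2\ge1/(100m)$. Finally, fix an $s$ whose exceptional probability is at most the average. □

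Theorem 4 covers plug-in fits, bootstrap fits and posterior draws. In particular, apply it to a randomly selected one of the $J$ posterior draws used by Xie, Li, and Sun (2015). With probability at least $1-5Je^{-c_1d/m}$, all $J$ mean responses are at least $1/(100m)$. When $d\gg m^2\log(mJ)$, every percentile interval formed from these responses misses $\mu^c$ with probability tending to one. For the same model and event, with $d=m^3$, $L=\log d$ and $m$ large, Theorem 2 gives a valid interval.

## 5 CONCLUSION

For high-dimensional Gaussian copula inputs with unknown marginals and no rare levels, a fixed number of strong factors with bounded loadings reduces a generator's data requirement from order $1/\mu$ to a power of $\log(d/\mu)$. The guarantee holds for each fixed finite-resolution simulation with output in $[0,1]$, and it accounts for both marginal and dependence uncertainty. When a replication uses several input vectors, drawing them i.i.d. from one fitted distribution cannot give this guarantee.

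The results are theoretical. We have not optimized the constants or the powers of the logarithm, so the CI is conservative, and we report no numerical experiments. The lower bounds concern input models built without knowledge of the simulation. They do not rule out better estimators tailored to a particular system.
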